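# Deciding Independence Exactly in Probabilistic Models of Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sound and complete method for relational *d*-separation, the problem of whether a *d*-separation statement holds in every ground graph of an acyclic relational model. The method handles every schema and query when each dependency has at most four hops or repeats no item class. It handles arbitrary dependencies when the conditioning variables are single-valued. The abstract ground graph is incomplete in both settings. We prove that the problem is coNEXPTIME-complete on the instances we cover, and we introduce *canonical ground graphs*, which solve it in polynomial time when two size parameters are bounded. We also show that relational *d*-separation captures exactly the independencies that a model entails under parameter tying.

## 1. Introduction

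Relational *d*-separation derives the conditional independence facts that hold in all instantiations of a relational model. Maier, Marazopoulou, and Jensen (2013a, Theorem 5.4) proposed to decide it on the *abstract ground graph* and stated that this procedure is sound and complete. Lee and Honavar (2015) refuted completeness. They left open the design of a test for whether a reported connection occurs in some ground graph.

In this paper, we obtain an exact procedure under the original definitions for a class of model–query pairs that we call *admissible*. A pair is admissible in each of the following cases, whatever the schema and its cardinalities:

- Each dependency has at most four hops or repeats no item class. The query is arbitrary.
- Each conditioning variable is single-valued, as in any marginal query. The dependencies are arbitrary.

The paper contributes the following:

- Canonical ground graphs, which decide admissible queries exactly on every schema of finite *width*. These include all tree-structured and all many-to-many schemas. The running time is polynomial when the width and the number of tracked paths are bounded (Theorem 5.1).
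- A decision procedure for admissible queries on all schemas (Theorem 5.2).
- A proof that every relational *d*-connection produces a dependence under some tied parameters (Theorem 5.3).
- Matching lower bounds: the admissible problem is coNEXPTIME-complete, and it is EXPTIME-complete when the width is at most the number of item classes (Section 6).

### 1.1 From Abstract to Canonical Ground Graphs

An abstract ground graph has a node for each relational variable and for each pair of variables that can intersect. Lee and Honavar (2015) revised its definition so that each edge is realizable, and showed that a path of such edges can still be unrealizable. Later work on learning avoids general queries, either by using a special subset of them (Lee and Honavar, 2016a) or by characterizing Markov equivalence under a different semantics (Lee and Honavar, 2016b). Ahsan, Arbour, and Zheleva (2022, Proposition 1) state that completeness holds when every entity has degree greater than one. The counterexample in Section 2 applies under that assumption as well.

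We record, for each item, its membership in all the relevant terminal sets at once. These records are then assembled into actual skeletons, so every connection that we report is realized.

### 1.2 Why Exact Answers Are Useful

Constraint-based algorithms such as RCD (Maier et al., 2013b) compare the independencies of a model with those found in data. If the procedure for reading independencies from a model misses some, then a consequence of the true model looks like a failure of faithfulness. Our results remove this problem for all the simple relational models of Maier et al. (2013a, Section 6) and for all models learned with a dependency hop threshold of four.

## 2. Example

Suppose that employees develop and test products, and that both relationships are many-to-many. All dependencies lie within a single product:
$$\mathit{Design}\to\mathit{Quality}\to\mathit{Success}\leftarrow\mathit{Price}.$$
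Let $D$ = [Employee, Develops, Product] and $T$ = [Employee, Tests, Product]. We ask whether $D.\mathit{Design}$ and $D.\mathit{Price}$ are separated by $\{T.\mathit{Quality},T.\mathit{Success}\}$.

The abstract ground graph contains the path
$$D.\mathit{Design}\to D.\mathit{Quality}\to (D.\mathit{Success}\cap T.\mathit{Success})\leftarrow D.\mathit{Price}.$$
The revised graph of Lee and Honavar contains it too, because a product that the employee both develops and tests realizes each edge. The collider belongs to the augmented conditioning set and $D.\mathit{Quality}$ does not. Both graphs therefore report a connection.

No ground graph has such a connection. Each one consists of disjoint copies of the four-node path. The copy for a product that the employee tests is blocked at *Quality*, and every other copy is blocked at *Success*. Completeness thus fails with zero-hop dependencies and no cardinality constraints, whatever the degrees in the skeleton.

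## 3. Semantics and Alternatives

We retain two semantic choices of Maier et al. (2013a).

(1) *All ground graphs*: A separation must hold on every finite skeleton. We do not bound the size or degree of skeletons, and we do not truncate connecting paths with a hop threshold.

(2) *Bridge burning*: A traversal never returns to an item that it reached at an earlier step. Adding an item to a skeleton can therefore remove items from a terminal set.

The second choice explains why one cannot simply build a skeleton for each edge of an abstract path and take their union. The union may destroy an edge or move a non-collider into the conditioning set. Our method uses a different feature of bridge burning: the step at which an item is reached can be verified by looking only at its neighbors.

## 4. Concepts of Relational Data and Models

Definitions 4.1–4.3 follow Maier et al. (2013a). Like Lee and Honavar (2015), we take the participants of a relationship class to be distinct entity classes.

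**Definition 4.1 (Schema and skeleton).** A *schema* has entity classes and relationship classes, together called item classes, each with attribute classes. Each relationship class $R$ has participating entity classes $E\in R$, with $\mathit{card}(R,E)\in\{\text{ONE},\text{MANY}\}$. A *skeleton* has a finite set of entities of each entity class and a set of tuples of each relationship class. If $\mathit{card}(R,E)=\text{ONE}$, then each entity of class $E$ occurs in at most one tuple of class $R$.

We write $r[E]$ for the participant of $r$ of class $E$, and we call $r$ and $r[E]$ *neighbors*.

**Definition 4.2 (Relational path and terminal set).** A *relational path* $P=[I_1,\dots,I_n]$ alternates between entity classes and relationship classes in which they participate. It contains no triple $[E,R,E]$, and it contains $[R,E,R]$ only if $\mathit{card}(R,E)=\text{MANY}$. It has $n-1$ *hops*. For an item $i$ of class $I_1$, put $P^1|_i=\{i\}$ and
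$$P^l|_i=\{j\text{ of class }I_l : j\text{ has a neighbor in }P^{l-1}|_i\}\setminus\bigcup_{k<l}P^k|_i .$$
The *terminal set* is $P|_i=P^n|_i$. A *relational variable* $P.A$, with $A$ an attribute class of $I_n$, has instance $P.A|_i=\{j.A:j\in P|_i\}$.

**Definition 4.3 (Model and relational *d*-separation).** A *model* is a schema with a set of dependencies $P.A\to[I_1].A'$. Its *class dependency graph*, which has an arc $A\to A'$ for each dependency, is assumed acyclic. Its *ground graph* on a skeleton has an edge $j.A\to i.A'$ for each such dependency and each $j\in P|_i$. A *query* consists of sets $\mathbf X,\mathbf Y,\mathbf Z$ of relational variables whose paths start at a common class $B$. The query is *separated* if $\mathbf Z|_b$ *d*-separates $\mathbf X|_b$ from $\mathbf Y|_b$ in the ground graph of every skeleton, for every item $b$ of class $B$.

We use the standard walk form of *d*-separation (Shachter, 1998). An *active walk* runs from $\mathbf X|_b$ to $\mathbf Y|_b$, may repeat nodes, and has the property that an occurrence of a node lies in $\mathbf Z|_b$ exactly when it is a collider. Endpoints are not colliders. The sets are *d*-separated exactly when no active walk exists. Allowing walks of length zero gives the usual convention for overlapping sets.

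An *instance* is a model together with a query. We write $N$ for its size, with all paths written out in full.

**Definition 4.4 (Single-valued path and width).** A relational path is *single-valued* if $\mathit{card}(R,E)=\text{ONE}$ for each step from an entity class $E$ to a relationship class $R$. A variable is single-valued if its path is, and *multi-valued* otherwise. Let $\mathcal F_I$ be the set of single-valued paths starting at $I$, including $[I]$. The *width* of the schema is $c=\max_I|\mathcal F_I|$, which may be infinite.

**Example 4.1.** A single-valued path reaches at most one item, and it never steps back to the class that it just left. Hence $c$ is at most the number of item classes if the schema diagram is a forest. If all cardinalities are MANY, then $c$ is at most one more than the largest arity. □

**Definition 4.5 (Anchored path and witness).** Let $a\in\{1,2\}$ be the position of the first entity class of $P=[I_1,\dots,I_n]$. The path is *anchored* if $I_{a+2},\dots,I_n$ are pairwise distinct. Zero-hop paths are anchored, and a dependency is anchored if its path is. A *witness* for an anchored path is a sequence $i_1,\dots,i_n$ of successive neighbors, with $i_l$ of class $I_l$, that passes these *tests*:

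- (W1) $i_a\ne i_l$ for each $l>a$ with $I_l=I_a$.
- (W2) $i_a\ne i_l[I_a]$ for each $l>a+1$ with $I_l=I_{a+1}$.
- (W3) If $a=2$, then $i_1\ne i_l$ for each $l>1$ with $I_l=I_1$.

An anchored path has at most one test (W1), one test (W2), and two tests (W3).

**Example 4.2.** A path that repeats no class is anchored. So is every path of at most four hops, since a repetition among $I_{a+2},\dots,I_n$ would have the forbidden form $[E,R,E]$. The co-worker path [Employee, Develops, Product, Develops, Employee] is one such path. □

**Lemma 4.1.** *If $P$ is anchored, then $j\in P|_i$ if and only if there is a witness from $i$ to $j$.*

**Proof.** Deferred to Appendix A.

**Definition 4.6 (Admissible instance).** An instance is *admissible* if, for every non-anchored dependency $P.A\to[I_1].A'$, neither $A'$ nor any descendant of $A'$ in the class dependency graph is the attribute class of a multi-valued variable in $\mathbf Z$.

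This definition covers both cases listed in Section 1. The paths of the query need not be anchored.

## 5. Exact Relational *d*-Separation

Fix an admissible instance. There are two obstacles to deciding it. Membership in a query variable depends on the whole skeleton, and an active walk may pass through arbitrarily many colliders. We handle both by attaching labels from a fixed finite set to the items.

### 5.1 Summarizing All Ground Graphs

Let $z$ be the number of single-valued variables in $\mathbf Z$. We introduce a *name* $\beta$ of class $B$. For each non-anchored dependency we introduce $2z+2$ further names, whose class is the first class of its path. A *probe* pairs a name with a path that starts at the class of that name.

The *main probes* pair $\beta$ with each distinct path of the query, and each other name with the path of its dependency. Let $q$ be the number of main probes. If all dependencies are anchored, then $q$ is simply the number of distinct query paths. For each name $\nu$ of a relationship class $R$, we also add an *auxiliary probe* $(\nu,[R,E])$ for every $E\in R$.

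**Definition 5.1 (Labeled skeleton).** A *label* for class $I$ gives a *time* $t_\pi\in\{1,\dots,n,\infty\}$ for each probe $\pi=(\nu,[I_1,\dots,I_n])$. A finite time $l$ requires $I_l=I$. Among the probes of one name, either all have time 1 or none does. A label for an entity class also gives one of $4000N$ *colors*. An item with time 1 in the probes of $\nu$ is a *source* of $\nu$.

A *labeled skeleton* is a skeleton with a label on each item such that:

- (L1) The name $\beta$ has exactly one source, denoted $b$. Every other name has at most one.
- (L2) If $t_\pi(i)=l<n$ and $j$ is a neighbor of $i$ of class $I_{l+1}$, then $t_\pi(j)\le l+1$.
- (L3) If $1<t_\pi(j)<\infty$, then $j$ has a neighbor $i$ with $t_\pi(i)=t_\pi(j)-1$.

There are at most $q$ names, so there are $N^{O(q)}$ labels.

**Lemma 5.1.** *(a) In a labeled skeleton, let $\pi=(\nu,P)$. If $\nu$ has source $s$, then $t_\pi(j)=l$ exactly when $j\in P^l|_s$. If $\nu$ has no source, then all times of $\pi$ are infinite. Conversely, for any choice of sources obeying (L1), the times defined in this way obey (L2) and (L3).*

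*(b) The label of an item of relationship class $R$ is a fixed, polynomial-time computable function $g_R$ of the times of its participants.*

**Proof.** Deferred to Appendix A.

Labels therefore determine membership in $\mathbf X|_b$, $\mathbf Y|_b$, and $\mathbf Z|_b$. We next use them to establish edges.

**Definition 5.2 (Certified walk).** In a labeled skeleton, an edge $j.A\to i.A'$ is *certified* if some dependency $P.A\to[I_1].A'$ meets one of two conditions:

- $P$ is anchored, and there is a witness from $i$ to $j$ whose tests are visible in the labels. For (W1) and (W2), this means that the two entities have different labels. For (W3), it means that $i_1[F]$ and $i_l[F]$ have different labels for some $F\in I_1$.
- $P=[I_1,\dots,I_n]$ is not anchored, and some probe $\pi$ with path $P$ has $t_\pi(i)=1$ and $t_\pi(j)=n$.

A *certified walk* is an active walk all of whose edges are certified.

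A *homomorphism* is a map of items that preserves classes, labels, and participants. By Lemmas 4.1 and 5.1, either condition above implies that the edge is present, and homomorphisms preserve both conditions. A homomorphism between labeled skeletons therefore sends certified walks to certified walks.

**Lemma 5.2.** *An admissible query fails to be separated if and only if some labeled skeleton has a certified walk.*

**Proof.** Deferred to Appendix A.

The content of Lemma 5.2 is that the numbers of names and colors do not depend on the length of the walk.

We now assume finite width and merge all labeled skeletons into finitely many. To respect the cardinalities, we merge two items only if they see the same labels along every single-valued path.

**Definition 5.3 (Profile).** A *profile* of class $I$ is a function $\alpha$ that assigns to each path in $\mathcal F_I$ either a label of its last class or the symbol $\bot$. We require $\alpha([I])\neq\bot$, and we call this value the label of $\alpha$. For a relationship class $R$, we also require that all the values $\alpha([R,E])$ be labels and that $\alpha([R])$ be obtained from them by $g_R$. The participant $\alpha[E]$ is then the profile of class $E$ given by
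$$\alpha[E](Q)=\begin{cases}\alpha(Q\text{ without its first class})&\text{if $Q$ begins with }[E,R],\\ \alpha([R]+Q)&\text{otherwise,}\end{cases}$$
where $+$ denotes concatenation.

The profile of an item $i$ in a labeled skeleton sends $Q$ to the label at the end of the unique sequence of neighbors that starts at $i$ and follows $Q$. The value is $\bot$ if there is no such sequence. Bridge burning plays no part here.

**Lemma 5.3.** *The set of all profiles is a skeleton $\mathcal U$ with $N^{O(cq)}$ items. For every labeled skeleton, the map that sends each item to its profile is a homomorphism into $\mathcal U$.*

**Proof.** Deferred to Appendix A.

**Definition 5.4 (Canonical ground graph).** A *root choice* $\rho$ selects one source $\rho(\beta)$ of $\beta$ in $\mathcal U$, and at most one source of each other name. The skeleton $\sigma_\rho$ is obtained from $\mathcal U$ in three steps:

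1. For each name, delete its unselected sources.
2. Delete each relationship item that violates (L2), in either direction, with one of its participants.
3. Repeatedly delete items that violate (L3) and relationship items that have lost a participant.

If $\rho(\beta)$ survives, then $\sigma_\rho$ is a labeled skeleton. Its ground graph, with base item $b=\rho(\beta)$, is a *canonical ground graph*.

**Example 5.1.** The dependencies of Section 2 have no tests, so colors can be ignored. There is then one root choice. Its skeleton has four products, which the base employee develops only, tests only, both develops and tests, or neither. A second employee develops and tests all four. Each of the four copies of the path is blocked, so the query is separated. □

### 5.2 Proof of Correctness

We first show that canonical ground graphs are exact. We then remove the assumption of finite width. Finally, we pass from graphs to distributions.

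**Theorem 5.1.** *Canonical ground graphs are sound and complete for admissible instances of finite width. That is, the query is separated if and only if $\mathbf Z|_b$ d-separates $\mathbf X|_b$ from $\mathbf Y|_b$ in every canonical ground graph. This can be decided in time $N^{O(cq^2)}$, and in time $N^{O(cq)}$ if all dependencies are anchored.*

**Proof.** **Soundness**: Suppose that the query is not separated. By Lemma 5.2, some labeled skeleton $\sigma$ has a certified walk. Let $\rho$ select the profiles of its sources.

We claim that no profile of an item of $\sigma$ is deleted. Step 1 spares these profiles by (L1), and step 2 spares them by (L2). They are closed under taking participants, and they supply one another with the neighbors that (L3) requires. Hence none of them can be the first among them to be deleted in step 3.

It follows that $\rho(\beta)$ survives and that the profile map is a homomorphism from $\sigma$ to $\sigma_\rho$. The image of the certified walk is an active walk in a canonical ground graph.

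**Completeness**: Each $\sigma_\rho$ is a skeleton of the schema. A separated query therefore has no active walk in its ground graph.

**Running time**: For one root choice, the deletions, the grounding, and the search for an active walk take time polynomial in $N$ and $|\mathcal U|$. There are at most $(|\mathcal U|+1)^q$ root choices, and at most $|\mathcal U|$ if $\beta$ is the only name. ■

For anchored models of bounded width and queries with boundedly many paths, the time is thus polynomial in the number of dependencies and in the lengths of all paths. An abstract ground graph can be exponentially large in those lengths.

For general schemas we use $\mathrm C^2$, the fragment of first-order logic with two variables, equality, and counting quantifiers. Pratt-Hartmann (2005) proved that deciding whether a $\mathrm C^2$ sentence has a finite model is in NEXPTIME.

**Theorem 5.2.** *Relational d-separation for admissible instances over arbitrary schemas is decidable and belongs to coNEXPTIME.*

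**Proof.** We construct in polynomial time a $\mathrm C^2$ sentence that has a finite model exactly when the query is not separated.

**Skeletons**: Use a symmetric binary predicate for neighbors. Use unary predicates for the classes, the colors, and each time of each probe. The first part of the sentence states that:

- each item has one class and a legal label;
- neighbors occur only between relationship items and entities of participating classes, and each relationship item has exactly one neighbor in each such class;
- the cardinalities and (L1)–(L3) hold;
- for each name $\nu$ of a relationship class $R$, an $R$-item is a source of $\nu$ if, for every $E\in R$, its participant of class $E$ has time 2 in $(\nu,[R,E])$.

Every labeled skeleton satisfies these axioms. A finite model may contain several relationship items with the same class and participants. The last axiom makes the proof of Lemma 5.1(b) apply to them, so they have equal labels. Merging them gives a homomorphism onto a labeled skeleton.

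**Walks**: We describe certified walks by an automaton whose *configurations* pair an item with a state. A node state $(A,\mu)$ at item $x$ represents the node $x.A$. The bit $\mu$ records whether the walk arrived along an edge pointing into that node.

The initial configurations have $\mu=0$ and $x.A\in\mathbf X|_b\setminus\mathbf Z|_b$. The final ones have $x.A\in\mathbf Y|_b\setminus\mathbf Z|_b$. The automaton may leave for a child if $x.A\notin\mathbf Z|_b$. It may leave for a parent if $\mu=1$ and $x.A\in\mathbf Z|_b$, or if $\mu=0$ and $x.A\notin\mathbf Z|_b$. All these memberships are read from the label of $x$.

A non-anchored edge is crossed in one move, between items with times 1 and $n$ in a suitable probe. To cross an anchored edge, the automaton chooses the dependency and the direction. For each test, it also chooses a time or color predicate that must hold for the first entity and fail for the second, together with the class $F$ in the case of (W3). It then follows the witness one neighbor at a time, checking these predicates on the current item and its participants.

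There are at most four tests, so polynomially many states suffice. A move from $(x,s)$ to $(y,s')$ is defined by a $\mathrm C^2$ formula $\theta_{s,s'}(x,y)$ of polynomial size.

**Reachability**: Add binary predicates $G_{s,s'}$, read together as a successor relation on configurations. The second part of the sentence states that:

- $G_{s,s'}(x,y)$ implies $\theta_{s,s'}(x,y)$;
- each configuration has at most one predecessor;
- some initial configuration has no predecessor, and is final or has a successor;
- each configuration with a predecessor is final or has a successor.

The second condition uses one counting quantifier for each $G_{s,s'}$. It also states that, for each $y$ and $s'$, at most one $s$ satisfies $\exists x\,G_{s,s'}(x,y)$.

If the query is not separated, Lemma 5.2 gives a labeled skeleton with an accepting run. A shortest such run defines predicates $G_{s,s'}$ that satisfy the sentence.

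Conversely, in a finite model, follow successors from the distinguished initial configuration. No configuration repeats, because the start has no predecessor and every other configuration has at most one. The sequence therefore reaches a final configuration. After duplicate relationship items are merged, this run yields a certified walk. ■

The classical completeness theorem for *d*-separation lets each node have its own conditional distribution. A relational model has only one for each attribute class, and it sees the parents only as multisets of values. The next theorem shows that this restriction entails no further independencies.

**Theorem 5.3.** *For every instance, admissible or not, the query is separated if and only if $\mathbf X|_b$ and $\mathbf Y|_b$ are independent given $\mathbf Z|_b$ for all skeletons, all base items $b$, and all tied parameters over finite domains.*

**Proof.** Deferred to Appendix A.

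## 6. Exact Relational *d*-Separation Is Provably Hard

Could a better lifted graph answer all these queries more quickly? The following lower bounds show that the complexity classes in Section 5 cannot be improved.

**Theorem 6.1.** *Relational d-separation for admissible instances is coNEXPTIME-complete. For admissible instances whose width is at most the number of item classes, it is EXPTIME-complete. Both lower bounds hold when every dependency has one hop.*

**Proof.** The upper bounds follow from Theorems 5.2 and 5.1, since $q=O(N^2)$. The lower bounds are proved in Appendix B. ■

Because $\mathrm P\ne\mathrm{EXPTIME}$, no sound and complete method runs in polynomial time on all instances. Unless $\mathrm{EXPTIME}=\mathrm{NEXPTIME}$, no exact method can consist of building a graph in exponential time and applying *d*-separation to it. Under that assumption, no repair of the abstract ground graph that takes exponential time can be exact for all schemas.

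## 7. Model Assumptions and Related Work

*Admissibility*: Theorems 5.1 and 5.2 do not cover an instance in which a non-anchored dependency lies upstream of a multi-valued conditioning variable. For such an instance, a connection in a canonical ground graph is still a true connection. We do not claim the converse.

*Other relational models*: We do not treat cyclic models (Ahsan et al., 2022) or path semantics (Lee and Honavar, 2016b). Ejaz and Bareinboim (2026) study identification across specified skeletons, whereas our queries range over all skeletons. Rückschloß and Weitkämper (2023) study the counterpart of Theorem 5.3 for probabilistic logic programs.

*Techniques*: Definition 5.4 adapts filtration and type elimination from modal logic (Pratt, 1979; Blackburn et al., 2001). Certifying inequalities with colors is the idea behind color-coding (Alon et al., 1995). The node states in Theorem 5.2 are those of Bayes-ball (Shachter, 1998), and expressing finite reachability by an injective successor relation is folklore. The proof of Theorem 5.3 breaks symmetry with random identifiers, a device also used for graph neural networks (Abboud et al., 2021). Lemma B.1 is a variant of standard description logic lower bounds, in particular that of Tobies (2000). The new step in our lower bounds is the simulation of such logics by bridge burning.

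## 8. Discussion

We have given an exact replacement for the abstract ground graph criterion on admissible instances and determined its worst-case complexity. By Theorem 5.3, its answers are precisely the conditional independencies that the model entails.

The lower bounds use long conditioning lists and a relationship of large arity, so they do not preclude fast answers on the schemas met in practice. We have not optimized the constants in the upper bounds. Natural next steps are to reduce the number of colors and to generate profiles only as the search for an active walk requires them.

## Appendix A. Proofs

**Proof of Lemma 4.1.** If $j\in P|_i$, trace back a sequence of neighbors $i_l\in P^l|_i$ ending at $j$. The sets $P^l|_i$ are disjoint, which gives (W1) and (W3). An item of class $I_{a+1}$ that contains $i_a$ is reached by step $a+1$, which gives (W2).

Conversely, take a witness. We show by induction that $i_l\in P^l|_i$. We have $P^k|_i=\{i_k\}$ for $k\le a$, and every member of $P^{a+1}|_i$ contains $i_a$. Since $i_l$ is a neighbor of $i_{l-1}$, it suffices to show that $i_l\notin P^k|_i$ whenever $k<l$ and $I_k=I_l$. Because $P$ is anchored, $k\le a+1$. The cases $k=a$, $k=a+1$, and $k<a$ are excluded by (W1), (W2), and (W3), respectively. ■

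**Proof of Lemma 5.1.** (a) Use induction on $l$, the case $l=1$ being (L1). If $t_\pi(j)=l>1$, then $j$ has class $I_l$ and, by (L3), a neighbor in $P^{l-1}|_s$. It lies in no earlier set by the induction hypothesis, so $j\in P^l|_s$. If $j\in P^l|_s$, then $t_\pi(j)\le l$ by (L2), and the induction hypothesis excludes smaller times. If there is no source, repeated use of (L3) excludes every finite time. The converse is immediate from Definition 4.2.

(b) An $R$-item $r$ is the source of $\nu$ exactly when $\nu$ has class $R$ and every $r[E]$ has time 2 in $(\nu,[R,E])$. This determines the probes in which $r$ has time 1. In any other probe, (L2) and (L3) force the time of $r$ to be the least $l+1$ such that $I_{l+1}=R$ and some participant has time $l$. The time is $\infty$ if there is no such $l$. ■

**Proof of Lemma 5.2.** A certified walk is active, which gives one direction. For the other, choose an active walk $\omega$ with the fewest edges over all skeletons and base items. For each edge of $\omega$, fix a dependency that generates it and, if that dependency is anchored, a witness. Edges and nodes of $\omega$ are counted by occurrence.

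**Step 1: There are enough names.** No node occurs twice as a collider, since the part of $\omega$ between the two occurrences could be removed. Divide $\omega$ into maximal directed segments. Each segment points into a collider or an endpoint, and it uses each dependency at most once by acyclicity.

By admissibility, a segment that points into a node of a multi-valued variable of $\mathbf Z$ uses only anchored dependencies. There are at most $z$ other colliders, each of which ends two segments. Each endpoint ends at most one. Hence each non-anchored dependency is used at most $2z+2$ times.

Make the child item of each such edge the source of a separate name for that dependency, and make $b$ the source of $\beta$. Assign times by Lemma 5.1(a). All non-anchored edges now meet the second condition of Definition 5.2. Call the class and times of an item its *type*.

**Step 2: Normalizing relationship items.** Associate with each test an ordered *pair* of distinct entities:

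- $(i_a,i_l)$ for (W1);
- $(i_a,i_l[I_a])$ for (W2);
- $(i_1[F],i_l[F])$ for (W3), where $F$ is a class at which the two tuples differ.

If $I_1$ has a participating class of cardinality ONE, always take $F$ to be one fixed such class. Distinct tuples must differ there.

Choose five *representatives* of each entity type, or all entities of the type if there are fewer than five. A participant of a source has a type of its own, because of the auxiliary probes, and so it is a representative.

A *stop* is a maximal run of consecutive nodes of $\omega$ joined by zero-hop edges. It lies on a single item and is bounded by at most two other edges. We process in turn each stop whose item $r$ is a relationship item, is not a source, and has only MANY cardinalities in its class.

The item $r$ is an end of the witness of each anchored bounding edge. Call a participant of $r$ *used* if it is next to that end on one of these witnesses. Each of these ends takes part in at most two tests, so at most four pairs are read from this occurrence of $r$. Replace each unused participant that is not a representative by a representative of the same type. There are five to choose from, so we can keep the two members of each of those pairs distinct.

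Let $r^*$ be the resulting tuple. If it is already in the skeleton, it has the type of $r$ by Lemma 5.1(b). Otherwise add it with the type of $r$. This preserves the cardinalities, since those of its class are all MANY. It preserves (L1), since $r$ is not a source. It preserves (L2) and (L3), since corresponding participants have equal types.

Substitute $r^*$ for $r$ throughout the stop and at the ends of the bounding witnesses. These remain witnesses, because used participants are kept and all pairs still have distinct members. A non-anchored bounding edge has $r$ as its parent item, since its child item is a source. That edge survives because $r^*$ has the times of $r$. Membership in the query variables is unchanged for the same reason. The walk thus stays active and keeps its minimum length.

After all these stops are processed, the first member $u$ of any pair of an edge $e$ satisfies one of the following:

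1. $u$ is a representative.
2. $u$ lies on the witness of $e$, or on the witness of another edge that bounds a common stop with $e$.
3. The pair comes from (W3), and $u=i_1[F]$ for the fixed class $F$ with $\mathit{card}(I_1,F)=\text{ONE}$.

**Step 3: Each item lies on few witnesses.** Fix an anchored dependency, a position $p$ in its path, a direction of traversal, and an item $x$. We claim that at most 65 edges with this dependency and direction have $i_p=x$.

Suppose that there are 66. Read $\omega$ in the direction that crosses them from child to parent, and order them accordingly. For $e<e'$, join the first $p$ items of the witness of $e$ to the remaining items of the witness of $e'$. If the result were a witness, one edge could replace the part of $\omega$ from $e$ through $e'$. The arrow directions at both ends would be unchanged, so this would give a shorter active walk.

Some test $\tau$ therefore fails. It must compare a position before $p$ with a position after $p$, since all other tests are inherited from $e$ or $e'$. Write this test as $h_\tau\ne k_\tau$, where $h_\tau$ is read at the earlier position. Then $h_\tau(e)=k_\tau(e')$. Color $\{e,e'\}$ with $\tau$.

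Every coloring of the edges of the complete graph on 66 vertices with four colors has a monochromatic triangle (Greenwood and Gleason, 1955). For such a triangle $e<e'<e''$,
$$h_\tau(e')=k_\tau(e'')=h_\tau(e)=k_\tau(e').$$
This contradicts the test $\tau$ on the witness of $e'$, and the claim follows. Summing over dependencies, positions, and directions, each item lies on the witnesses of at most $130N$ edges.

**Step 4: Coloring.** Let $u$ be an entity that is not a representative. We count the pairs whose first member is $u$. In case 2, each witness through $u$ accounts for at most three edges, each with at most four pairs. This gives at most $1560N$ pairs. In case 3, $u$ and the dependency determine $i_1$. Step 3 then allows at most 130 edges for each dependency, each with at most two such pairs. This gives at most $260N$ pairs.

The pairs between non-representatives thus form a directed graph of out-degree at most $1820N$. Every nonempty subgraph has a vertex of degree at most $3640N$, so the graph has a proper coloring with $3640N+1$ colors. Use five further colors for the representatives, distinct within each type. This uses at most $4000N$ colors, and the members of every pair now have different labels. Hence $\omega$ is certified. ■

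**Proof of Lemma 5.3.** A profile has at most $c$ entries, each with $N^{O(q)}$ possible values, which gives the count.

Let $\alpha$ have relationship class $R$. Every path in $\mathcal F_R$ other than $[R]$ has the form $[R]+Q$, where $Q\in\mathcal F_E$ does not begin with $[E,R]$. For such a path,
$$\alpha([R]+Q)=\alpha[E](Q).$$
The value $\alpha([R])$ is then fixed by $g_R$. So $\alpha$ is determined by its participants, and it can be identified with their tuple.

Suppose that $\mathit{card}(R,E)=\text{ONE}$. The displayed identity recovers $\alpha$ from $\alpha[E]$ on the paths that begin with $[R,E]$. For every other $Q'\in\mathcal F_R$, we have $[E]+Q'\in\mathcal F_E$ and $\alpha(Q')=\alpha[E]([E]+Q')$. So $\alpha[E]$ alone determines $\alpha$, which is the cardinality constraint.

Finally, let $r$ be a relationship item in a labeled skeleton. Its profile $\alpha$ meets the requirements of Definition 5.3 by Lemma 5.1(b). If a path in $\mathcal F_E$ begins with $[E,R]$, then $r$ is the only $R$-neighbor of $r[E]$. Hence $\alpha[E]$ is the profile of $r[E]$. ■

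**Proof of Theorem 5.3.** Separation implies independence because *d*-separation is sound for Bayesian networks (Verma and Pearl, 1988).

Conversely, let $G$ be a ground graph with an active walk. There is a Bayesian network distribution $p$ on $G$, with finite domains and untied parameters, in which the independence fails (Meek, 1995). If the two ends of the walk coincide, independent fair bits suffice. We simulate $p$ with tied parameters.

The value of each node $v$ has three components:

- an *identifier* $\iota(v)$, drawn independently and uniformly from the nodes of $G$;
- a *record*, which is the set of identifier–record pairs of its parents;
- a *symbol*. If the identifier–symbol pairs of the parents define an assignment to exactly the parents of $\iota(v)$ in $G$, the symbol is drawn from the conditional distribution of $\iota(v)$ under $p$. Otherwise it takes a fixed value.

This rule is the same at all nodes and depends only on the set of parent values. The domains can be taken finite because the class dependency graph is acyclic.

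Let $O=\mathbf X|_b\cup\mathbf Y|_b\cup\mathbf Z|_b$, and let $W$ consist of $O$ and its ancestors. Let $\mathcal E$ be the event that every node of $O$ has the identifier and record that it would have if $\iota$ were the identity. This event has positive probability.

On $\mathcal E$, unfolding the records shows that $\iota$ maps the parents of $v$ onto the parents of $\iota(v)$, for every $v\in W$. Since $\iota$ fixes $O$ pointwise, it maps $W$ onto $W$. It is therefore an automorphism of the subgraph on $W$. Given any such identifiers, the symbols on $W$ follow $p$ up to this automorphism. So the symbols on $O$, conditional on $\mathcal E$, follow the marginal of $p$.

The event $\mathcal E$ is an intersection of events that each concern one node of $O$. Conditioning on it preserves independence of $\mathbf X|_b$ and $\mathbf Y|_b$ given $\mathbf Z|_b$. On $\mathcal E$, only the symbols of these nodes vary. Independence in the tied model would therefore imply independence under $p$, a contradiction. ■

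## Appendix B. Lower Bounds

We pass from a logical problem to membership conditions on terminal sets, and from those conditions to a query.

A *sorted system* has finitely many *sorts* and *roles*. Each sort has its own Boolean variables and a propositional formula over them. Each role joins two distinct sorts. There are three kinds of constraint:

- An *exclusion* $(\ell,R,\ell')$ forbids an $R$-edge between elements satisfying the literals $\ell$ and $\ell'$.
- A *demand* $(\ell,R)$ requires every element satisfying $\ell$ to have an $R$-neighbor.
- A *functionality* constraint allows each element on a specified side of $R$ at most one $R$-neighbor.

A *solution* consists of finitely many elements of each sort, with valuations satisfying the formula of the sort, and of role edges obeying the constraints. A distinguished sort $U_0$ must be nonempty, and the system may require it to be a singleton. A system is *plain* if it has neither functionality constraints nor the singleton requirement.

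Auxiliary variables let a literal stand for any formula. They also let us assume that each formula is a conjunction of clauses on three distinct variables. Two exclusions suffice to copy a variable across a role.

**Lemma B.1.** *Solvability is NEXPTIME-hard for sorted systems and EXPTIME-hard for plain ones.*

**Proof.** Given tile types, horizontal and vertical compatibility relations, a corner tile, and $n$ in unary, it is NEXPTIME-complete to decide whether the $2^n\times2^n$ square can be tiled (see Papadimitriou, 1994, Chapter 20).

Use sorts $U_0,\dots,U_{2n}$, where $U_0$ is a singleton and the elements of $U_k$ carry a $k$-bit address. For $\epsilon\in\{0,1\}$, a role $R_{k,\epsilon}$ joins $U_{k-1}$ to $U_k$ and is functional on the side of $U_{k-1}$. Exclusions force it to append $\epsilon$ to the address. Demand both roles at every element of $U_{k-1}$, and demand $R_{k,\epsilon}$ at every element of $U_k$ whose address ends in $\epsilon$. By induction, a solution has exactly one element of $U_k$ for each address.

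The elements of $U_{2n}$ are the cells. Each carries a tile, and the formula of the sort fixes the corner tile. For each of the two directions, add a sort whose elements carry two addresses adjacent in that direction and two compatible tiles. Two roles join this sort to $U_{2n}$ and copy the first and second address–tile pair, respectively. Demand the first role at each cell that has a next cell in that direction. Demand the second at every element of the new sort. The system is solvable exactly when a tiling exists.

For plain systems, take modal formulas $\varphi$ and $\psi$ in negation normal form. It is EXPTIME-hard to decide whether some Kripke model satisfies $\varphi$ somewhere and $\psi$ everywhere, and such a model can be taken finite (see Blackburn et al., 2001).

Use sorts $U_0,U_1,U_2$, each with a variable for every subformula, constrained to respect the Boolean connectives. Require $\psi$ in every sort and $\varphi$ in $U_0$. For each subformula $\Diamond\chi$, add a role for each ordered pair $(U_0,U_1)$, $(U_1,U_2)$, $(U_2,U_1)$. Demand it at the elements of the first sort that satisfy $\Diamond\chi$. Exclusions force the second end of an edge to satisfy $\chi$, and to satisfy $\chi'$ whenever the first end satisfies $\Box\chi'$.

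A solution gives a suitable Kripke model, by induction on subformulas. Conversely, a finite Kripke model gives a solution in which $U_1$ and $U_2$ are copies of its worlds and $U_0$ is a copy of one world satisfying $\varphi$. ■

**Lemma B.2.** *From a sorted system, one can construct in polynomial time a schema and a list of conditions with the following properties. The schema has a relationship class $B$ whose cardinalities are all ONE. Each condition has the form $b[H]\in P|_b$ (positive) or $b[H]\notin P|_b$ (negative), where $P$ runs from $B$ to some $H\in B$. The system is solvable if and only if some skeleton and item $b$ satisfy all the conditions. For a plain system, the width is at most the number of item classes.*

**Proof.** **Rules.** We first rewrite the system with unary predicates and rules of a restricted shape. Give each sort $U$ predicates $C_U$ and $D_U$, a predicate for each literal, and a predicate $J_\gamma$ for each clause $\gamma$. Add a companion sort $U'$, with a predicate $A_U$ and a role $M_U$ to $U$. For each variable $p$ of $U$, add a predicate $F_p$ on $U'$ and a role $K_p$ between $U$ and $U'$. Write $\bar\ell$ for the literal opposite to $\ell$. The rules are:

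1. $C_U(x)\wedge D_U(x)\to\exists y\,(A_U(y)\wedge M_U(x,y))$.
2. $C_U(x)\wedge M_U(x,y)\wedge A_U(y)\to p(x)\vee\exists x'\,(p(x')\wedge K_p(x',y))$.
3. $p(x)\wedge K_p(x,y)\wedge A_U(y)\to F_p(y)$.
4. $C_U(x)\wedge M_U(x,y)\wedge F_p(y)\to\bar p(x)$.
5. For a clause $\gamma=\ell_1\vee\ell_2\vee\ell_3$: $\ \bar\ell_1(x)\wedge\bar\ell_2(x)\to J_\gamma(x)$, and $J_\gamma(x)\wedge\bar\ell_3(x)\to\text{false}$.
6. For an exclusion: $\ell(x)\wedge R(x,y)\wedge\ell'(y)\to\text{false}$.
7. For a demand $(\ell,R)$ at $U$, where $V$ is the other sort of $R$: $\ \ell(x)\wedge D_U(x)\to\exists y\,(C_V(y)\wedge R(x,y))$, and $D_U(x)\wedge R(x,y)\wedge C_V(y)\to D_V(y)$.
8. If $U_0$ must be a singleton: $C_{U_0}(x)\wedge D_{U_0}(x)\to O(x)$, for a new predicate $O$.

**Schema.** Sorts become entity classes, and roles become binary relationship classes. Each predicate $G$ on a sort $V$ receives its own entity class $H_G$, called a *hub class*, and a relationship class $S_G=\langle H_G,V\rangle$. The participants of $B$ are all the hub classes. Relative to an item $b$ of class $B$, the statement $G(x)$ means that $\langle b[H_G],x\rangle$ is a tuple of class $S_G$.

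The cardinalities equal to ONE are those of $B$, those expressing functionality constraints, and $\mathit{card}(S_O,H_O)$ if $O$ is present. The last of these makes $O$ hold for at most one element.

**Conditions.** The body of each rule involves two distinct predicates $G,G'$. Its matches are the sequences of neighbors from $b[H_G]$ to $b[H_{G'}]$ that follow
$$T=[H_G,S_G,V,S_{G'},H_{G'}]\quad\text{or}\quad T=[H_G,S_G,V,R,V',S_{G'},H_{G'}].$$
If the head is false, impose $b[H_{G'}]\notin([B]+T)|_b$. This path repeats no class, so the condition is equivalent to the rule.

Every other head involves a third predicate $G''$ on a sort $W$, and possibly a role $R'$ from $W$ to a sort $W'$. Accordingly, let
$$Q=[H_{G''},S_{G''},W]\quad\text{or}\quad Q=[H_{G''},S_{G''},W,R',W'].$$
Say that $Q$ *covers* the elements satisfying $G''$ and, in the longer form, their $R'$-neighbors. Each such rule says exactly that every match of its body contains a covered element. Moreover, $Q$ and $T$ have only sorts in common.

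Add a new relationship class $L$ for this rule, between the last sort of $Q$ and $H_G$, and impose
$$b[H_G]\in([B]+Q+[L,H_G])|_b,\qquad b[H_{G'}]\notin([B]+Q+[L]+T)|_b. \tag{$*$}$$
The prefix $[B]+Q$ repeats no class, so the elements of sorts that it reaches are exactly the covered ones.

The conditions $(*)$ imply the rule. Indeed, the traversal reaches $b[H_G]$ by the first condition. It would then follow any match without a covered element to $b[H_{G'}]$, contrary to the second.

Conversely, if each hub class has a single item, then the rule implies the second condition of $(*)$. Tracing back from $b[H_{G'}]$ would produce a match none of whose items was reached earlier, and hence a match with no covered element.

Finally, impose one positive condition, along a path of the form $[B]+T$, stating that some element satisfies both $C_{U_0}$ and $D_{U_0}$.

**From conditions to a solution.** Suppose that all conditions hold, and hence all rules. In each original sort $U$, keep the elements that satisfy $C_U$ and $D_U$. By rules 1–4, each kept element satisfies the predicate $p$ or the predicate $\bar p$. Set the variable $p$ to true exactly where the predicate $p$ holds. Then the predicate of every true literal holds.

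Rules 5, 6, and 7 now give the clauses, exclusions, and demands. The cardinalities give functionality. The final condition and rule 8 give the requirements on $U_0$.

**From a solution to conditions.** Create one item in each hub class, and let $b$ be their tuple. Keep the elements and role edges of the solution. Give each element $x$ of sort $U$ the predicates $C_U$ and $D_U$, its true literals, and whichever of $J_\gamma$ and $O$ rules 5 and 8 require. Join $x$ by $M_U$ to a private companion $y$ that satisfies $A_U$, and let $F_p(y)$ hold exactly when $p$ is false at $x$. For each variable $p$, add one element whose only predicate is $p$, and join it by $K_p$ to the companions satisfying $F_p$. All rules now hold, as does the final condition.

It remains to meet the first condition of $(*)$. For rule 8, join the element satisfying $O$ to $b[H_G]$ by $L$. For each other rule with a path $Q$, add a fresh sequence of items along $Q$ from $b[H_{G''}]$, and join its last item to $b[H_G]$ by $L$. The elements of such a sequence carry only one predicate in total and have no role edges to other elements. Every body needs two predicates, so no new match arises. All rules still hold, and therefore so do all conditions.

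**Width.** For a plain system, only $B$ has cardinalities equal to ONE. A single-valued step then leads either from a relationship class to a participant or from a hub class to $B$. Every relationship class other than $B$ has at most one hub class among its participants. The single-valued paths from any one class therefore end in distinct classes. ■

**Proof of the lower bounds in Theorem 6.1.** Let the conditions of Lemma B.2 have paths $P_1,\dots,P_m$, ending in hub classes $H_1,\dots,H_m$ that need not be distinct. Give $B$ attribute classes $X_0,\dots,X_m$, and give $H_k$ a new attribute class $W_k$. For each $k$, add the dependency $[H_k,B].X_{k-1}\to[H_k].W_k$. Also add

- $[H_k,B].X_k\to[H_k].W_k$ if condition $k$ is positive;
- $[B,H_k].W_k\to[B].X_k$ if condition $k$ is negative.

The class dependency graph is an oriented path, so the model is acyclic. Every dependency has one hop, so the instance is admissible.

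Since the cardinalities of $B$ are ONE, the component of $b.X_0$ in any ground graph is the path
$$b.X_0,\ b[H_1].W_1,\ b.X_1,\ \dots,\ b[H_m].W_m,\ b.X_m .$$
Its colliders are exactly the nodes $b[H_k].W_k$ of the positive conditions, and they have no children.

Take $\mathbf X=\{[B].X_0\}$, $\mathbf Y=\{[B].X_m\}$, and $\mathbf Z=\{P_k.W_k:1\le k\le m\}$. The path is *d*-connecting exactly when $b$ satisfies all the conditions. The query is therefore separated exactly when the sorted system is unsolvable. Lemmas B.1 and B.2 give both lower bounds, since EXPTIME is closed under complement. ■

## References

R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

R. Ahsan, D. Arbour, and E. Zheleva. Relational causal models with cycles: Representation and reasoning. *CLeaR*, 2022. arXiv:2202.10706.

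N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

P. Blackburn, M. de Rijke, and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.

A. Ejaz and E. Bareinboim. Relational structural causal models. *ICML*, 2026. arXiv:2606.14892.

R. E. Greenwood and A. M. Gleason. Combinatorial relations and chromatic graphs. *Canadian Journal of Mathematics*, 7:1–7, 1955.

S. Lee and V. Honavar. Lifted representation of relational causal models revisited: Implications for reasoning and structure learning. arXiv:1508.02103, 2015.

S. Lee and V. Honavar. On learning causal models from relational data. *AAAI*, 2016a.

S. Lee and V. Honavar. A characterization of Markov equivalence classes of relational causal models under path semantics. *UAI*, 387–396, 2016b.

M. Maier, K. Marazopoulou, and D. Jensen. Reasoning about independence in probabilistic models of relational data. arXiv:1302.4381, 2013a.

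M. Maier, K. Marazopoulou, D. Arbour, and D. Jensen. A sound and complete algorithm for learning causal models from relational data. *UAI*, 2013b.

C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

V. R. Pratt. Models of program logics. *FOCS*, 1979.

I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. *Journal of Logic, Language and Information*, 14(3):369–395, 2005.

K. Rückschloß and F. Weitkämper. On the independencies hidden in the structure of a probabilistic logic program. arXiv:2308.15865, 2023.

R. D. Shachter. Bayes-ball: The rational pastime. *UAI*, 1998.

S. Tobies. The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. *Journal of Artificial Intelligence Research*, 12:199–217, 2000.

T. Verma and J. Pearl. Causal networks: Semantics and expressiveness. *UAI*, 1988.
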